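\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ovX}{\overline{X}}
\newcommand{\ovO}{\overline{\Omega}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convex Relaxations for Long-Horizon Stochastic Optimization in Fixed Dimension: ETH-Tight Bounds for Bounded Semialgebraic Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

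\begin{document}
\maketitle

\begin{abstract}
This article studies the deterministic global minimization of an expected cost $F(x)$ accumulated by a Markov process over $T$ steps, where $x$ is chosen in advance. The dimensions of $x$ and of the state are fixed, but the number of continuous random variables grows with $T$. The costs and transition densities are semialgebraic and may be discontinuous. We assume that they are bounded by $1$ and $\Lambda$, respectively, and that a modulus of continuity of $F$ is known. For $\eps=2^{-b}$ and input length $S\ge\max(T,b)$, we compute relaxations within $2\eps$ of the convex and concave envelopes of $F$, and a $3\eps$-global minimizer, in time $(\Lambda S)^{O(1)}2^{O(\sqrt{b\log S})}$. For a given problem with Lipschitz $F$, this grows more slowly than every power of $1/\eps$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor, even for piecewise affine dynamics with additive uniform noise. We also treat recourse decisions, for bounded semialgebraic data in fixed dimension and additive noise of fixed scale. Gaussian noise then permits time polynomial in $S$, whereas uniform noise requires a positive power of $1/\eps$ under ETH.
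\end{abstract}

\section{Introduction}
This article asks how the cost of rigorous global optimization under uncertainty grows with the required accuracy when the uncertainty enters through a dynamic model. The problem of interest is
\begin{equation}\label{eq:prob}
\min_{x\in C}\ F(x),\qquad F(x)\equiv\E\Big[\sum_{t=1}^T c_t(x,s_t)\Big],
\end{equation}
where $s_1,\dots,s_T$ is a Markov process in $\R^n$ whose transition densities depend on $x\in\R^{n_x}$. The vector $x$ is chosen before the process starts. It may contain equipment sizes, set points, or the thresholds of a decision rule. We assume neither convexity nor smoothness. The dimensions $n$ and $n_x$ are constants, while the horizon $T$ is part of the input.

Shao and Scott \cite{SS} constructed sample-free convex and concave relaxations of nonconvex expected values over compactly supported random variables. They partition the uncertainty set into intervals and apply Jensen's inequality to a relaxation of the integrand on each one. Energy systems, stochastic control and parameterized decision rules are among their motivations, and the construction was extended to optimal control in \cite{SRS}. Its drawback is cost. With $n_\omega$ random variables, their second-order error bound reaches $\eps$ on a uniform partition with about $\eps^{-n_\omega/2}$ elements, and $n_\omega=nT$ in \eqref{eq:prob}.

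The exponential dependence on $T$ can be removed by partitioning the state space instead \cite{Ulam,CT91}. The cost is then polynomial in $T$ and $1/\eps$, and a power of $1/\eps$ is unavoidable for Lipschitz data given by an oracle \cite{CT89}. Higher-order versions lower the exponent when the transition densities are smooth \cite{SA}. However, uniform and truncated normal densities jump at the boundary of their support, and switching rules cause further jumps. The dynamics propagate these singularities, and their number can grow exponentially with $T$.

The results we know of with a better dependence on $\eps$ need either smooth noise or a bounded number of stages. Braverman, Grigo and Rojas \cite{BGR} compute invariant measures of noisy maps in time polynomial in $\log(1/\eps)$ under analyticity assumptions, while their bound for uniform noise is polynomial in $1/\eps$. Lairez, Mezzarobba and Safey El Din \cite{LMS} compute the volume of a fixed semialgebraic set in time nearly linear in $\log(1/\eps)$. Forcier, Gaubert and Lecl\`ere \cite{FGL} obtain polynomial bounds for linear multistage programs with random costs when the horizon and dimensions are fixed.

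Here we show that neither restriction is needed to beat every power of $1/\eps$. Suppose that the data in \eqref{eq:prob} are semialgebraic, the costs are bounded by $1$, the transition densities are bounded by $\Lambda$, and a modulus of continuity of $F$ is known. Let $\eps=2^{-b}$ and let $S\ge\max(T,b)$ be the input length. Then $F$ can be relaxed and globally minimized to accuracy $O(\eps)$ in time
\begin{equation}\label{eq:time}
(\Lambda S)^{O(1)}\,2^{O(\sqrt{b\log S})}.
\end{equation}
For every $\delta\in(0,1]$, this is at most $\Lambda^{O(1)}S^{O(1/\delta)}\eps^{-\delta}$. Thus the exponent of $1/\eps$ can be made arbitrarily small while the dependence on the horizon stays polynomial. We also prove that the exponent $\sqrt{b\log S}$ is optimal under ETH.

Finally, we determine what happens when decisions may react to the state. For bounded semialgebraic data in fixed dimension and additive noise of fixed scale, the answer depends on the distribution. Gaussian noise gives a polynomial-time algorithm. For uniform noise, ETH rules out any analogue of \eqref{eq:time}, already with three states and three controls.

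The proof of \eqref{eq:time} balances two constructions. The first adds a memory of $k$ steps to an interval partition, which raises its order of accuracy from $1$ to $k$ without any smoothness. It uses the Mori--Zwanzig projection identity \cite{Zw}, in the discrete form that underlies the transfer tensor method \cite{CC}. The second computes the required $k$-step transition probabilities, as functions of $x$, at a cost that is only singly exponential in $k$. For this we adapt Yomdin's device of reparameterizing after each step of a dynamical system \cite{Yo}. We implement it with an algorithmic variant of the parameterization lemmas in \cite{BN,BNZ}.

Section~\ref{sec:prelim} collects the required facts about semialgebraic functions, and Section~\ref{sec:problem} gives the assumptions. Section~\ref{sec:relax} constructs the relaxations, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:recourse} treats recourse. Concluding remarks appear in Section~\ref{sec:concl}.

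\section{Preliminaries}\label{sec:prelim}
Logarithms are to base $2$, and $\|\cdot\|$ is the supremum norm or the operator norm it induces. Running times count bit operations. Constants in $O(\cdot)$ depend only on the fixed dimensions. The point $[0,1]^0$ has measure one.

\begin{definition}
Let $X\subset\R^{n_x}$ be a compact interval, with largest side length $w(X)$, and let $f:X\to\R$ be bounded. A \emph{convex relaxation} of $f$ on $X$ is a convex function that nowhere exceeds $f$. The largest one is the \emph{convex envelope}
\begin{equation}\label{eq:vex}
\vex_Xf(x)=\inf\Big\{\sum_{i=0}^{n_x}\lambda_if(x_i):\ x_i\in X,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Big\}.
\end{equation}
\emph{Concave relaxations} and the \emph{concave envelope} $\cav_Xf$ are defined symmetrically.
\end{definition}

A semialgebraic set is given by a quantifier-free formula in integer polynomials, written densely with binary coefficients. Its \emph{size} is the length of this formula. A semialgebraic function is given by its graph. We use the following classical results; see \cite{Co} and Chapters 5, 11 and 14 of \cite{BPR}.

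\begin{lemma}\label{lem:qe}
For fixed $d$, the following tasks take polynomial time.
\begin{enumerate}
\item[(i)] Eliminate the quantifiers from a prenex formula over the reals with $d$ variables in total.
\item[(ii)] Compute a cylindrical decomposition of $\R^d$ on whose cells given polynomials have constant signs, with a quantifier-free description and an algebraic sample point for each cell.
\end{enumerate}
\end{lemma}

In (ii), the cells lying over a cell of the induced decomposition of $\R^{d-1}$ are the graphs of finitely many ordered continuous functions, together with the bands they delimit. By (i), any bounded number of arithmetic operations, compositions, projections and infima can be applied to semialgebraic objects in polynomial time. In a definition by cases, the cases are processed separately and their sizes add.

A \emph{strip} is a set $\{(y,t):y\in D,\ a(y)<t<a'(y)\}$, where $D\subset\R^{d-1}$ and the functions $a<a'$ are semialgebraic.

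\begin{lemma}\label{lem:strips}
Fix $d\ge1$. Given semialgebraic $f_1,\dots,f_m:[0,1]^d\to\R$ and an integer $r\ge0$ in unary, one can compute in polynomial time disjoint strips in $[0,1]^d$ with the following properties. They cover all but finitely many points of each segment $\{y\}\times[0,1]$. On each strip, every $f_j$ is analytic in $t$, and each derivative $\partial_t^if_j$ with $1\le i\le r+1$ has constant sign. These derivatives are also computed, as semialgebraic functions.
\end{lemma}

\begin{proof}
Describe all the graphs in the variables $(y,t,w)$. Let $\mathcal Q$ contain the polynomials in these descriptions and all their $w$-derivatives. For $Q\in\mathcal Q$, put $\mathcal D=Q_w\partial_t-Q_t\partial_w$ and
\[
N_1=-Q_t,\qquad N_{i+1}=Q_w\,\mathcal DN_i-(2i-1)N_i\,\mathcal DQ_w\quad(1\le i\le r).
\]
These polynomials have polynomial degree and bit size. Apply Lemma~\ref{lem:qe}(ii) to $\mathcal Q$, all the $N_i$, and the polynomials defining the cube. Take as strips the bands of the induced decomposition of $[0,1]^d$. Over each strip the graph of $f_j$ is a single cell, so $f_j$ is continuous there.

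Fix a strip, a point $y$ of its base, and an index $j$. Consider those polynomials $P$ in the description of $f_j$ for which $P(y,\cdot,\cdot)\not\equiv0$. Choose $(y,t)$ in the strip so that $P(y,t,\cdot)\not\equiv0$ for each of them. One of them vanishes at $(y,t,f_j(y,t))$, since otherwise the graph of $f_j(y,\cdot)$ would contain an open subset of the plane. Hence some $Q\in\mathcal Q$ satisfies $Q=0$ and $Q_w\ne0$ at that point, and therefore on the whole cell. Such a $Q$ is found by testing the sample point. The implicit function theorem gives analyticity in $t$, and induction gives $\partial_t^if_j=N_i/Q_w^{2i-1}$ along the graph. This expression has constant sign on the cell.
\end{proof}

Our lower bounds assume the \emph{Exponential Time Hypothesis}: there is a $c_0>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ variables in time $O(2^{c_0m})$ \cite{IPZ}.

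\section{Problem Statement}\label{sec:problem}
Fix $n_x\ge0$ and $n\ge1$. Let $\ovX=[0,1]^{n_x}$ and $\ovO=[0,1]^n$, let $C\subset\ovX$ be nonempty and semialgebraic, and let $\eps=2^{-b}$ for an integer $b\ge1$.

\begin{assumption}\label{as:data}
For $t=1,\dots,T$, semialgebraic functions $c_t:\ovX\times\ovO\to[-1,1]$ and $p_t:\ovX\times\ovO\times\ovO\to[0,\Lambda]$ are given, together with the integer $\Lambda\ge1$. They satisfy $\int_{\ovO}p_t(x,s,s')\,ds'\le1$ for all $(x,s)$, and $p_1$ does not depend on $s$.
\end{assumption}

The objective is
\[
F(x)=\sum_{t=1}^T\int_{\ovO^t}p_1(x,s_1)\,p_2(x,s_1,s_2)\cdots p_t(x,s_{t-1},s_t)\,c_t(x,s_t)\,ds_1\cdots ds_t .
\]
Missing probability mass corresponds to stopping the process. Thus the probability that an entire trajectory satisfies given semialgebraic state constraints also has this form.

\begin{assumption}\label{as:cont}
A rational $\rho\in(0,1]$ is given such that $|F(x)-F(y)|\le\eps/2$ whenever $\|x-y\|\le\rho$.
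\end{assumption}

The \emph{input length} $S\ge2$ counts the sizes of $C$ and of all $p_t$ and $c_t$, the numbers $\Lambda$ and $\rho$ in binary, and $b$ in unary.

\begin{remark}\label{rem:lip}
Only the bit length of $\rho$ matters, so a very crude modulus is enough. For instance, suppose that $x\mapsto p_t(x,\cdot,\cdot)$ and $x\mapsto c_t(x,\cdot)$ are $L$-Lipschitz as maps into $L^1$. Every state has density at most $\Lambda$. Changing one factor at a time therefore shows that $F$ is Lipschitz with constant $2\Lambda LT^2$.
\end{remark}

\begin{example}
A tank with level $s$ is reset to level $x_2$ whenever $s<x_1$. It then drains under gravity and receives a random inflow. Put $\ell=x_2$ if $s_{t-1}<x_1$ and $\ell=s_{t-1}$ otherwise, and let
\[
s_t=(1-\sigma)\max\{0,\ \ell-\tfrac14\sqrt\ell\}+\sigma\omega_t,\qquad c_t(x,s)=\tfrac12\mathbf 1_{\{s<x_1\}}+\tfrac12s^2.
\]
Here $\sigma\in(0,1)$ is rational, and $s_1,\omega_2,\dots,\omega_T$ are independent and uniform on $[0,1]$. The dynamics, cost and density are all discontinuous. Assumption~\ref{as:data} holds with $\Lambda=\lceil1/\sigma\rceil$, and Remark~\ref{rem:lip} applies with $L=4/\sigma$.
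\end{example}

\section{Relaxing Expected Values over Long Horizons}\label{sec:relax}
We first reduce $F$ to integrals over at most $k$ consecutive transitions. We then compute these integrals as functions of $x$, and finally choose $k$.

\subsection{Interval Partitions with Memory}
Fix $x\in\ovX$. For bounded measurable $v$, put $(P_tv)(s)=\int p_t(x,s,s')v(s')\,ds'$, so that $\|P_t\|\le1$. Set $c_0=0$, and set $c_t=0$, $P_t=0$ and $V_t=0$ for $t>T$. The functions
\[
V_t=c_t+P_{t+1}V_{t+1},\qquad t=T,\dots,0,
\]
satisfy $\|V_t\|\le T$, and $V_0$ is the constant $F(x)$.

Partition $\ovO$ into $N^n$ congruent cubes $\Omega_\alpha$, assigning common boundaries arbitrarily. Let $\Pi$ replace a function by its average on each $\Omega_\alpha$, and define $R_t=P_t(I-\Pi)$.

\begin{lemma}\label{lem:R}
An integer $Z\le S^{O(1)}$ can be computed in polynomial time such that $\|R_t\|\le Z\Lambda/N$ for all $t$, $x$ and $N$.
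\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:strips} to each $p_t$, taking each coordinate of $s'$ in turn as the last variable. Let $Z_0$ be the largest number of strips obtained. Fix $(t,x,s)$ and write $p=p_t(x,s,\cdot)$. On any axis-parallel segment, $p$ is monotone on at most $Z_0$ open intervals whose closures cover the segment. Its variation there is at most $3Z_0\Lambda$. Averaging in one coordinate over subintervals of length $1/N$ therefore changes $p$ by at most $3Z_0\Lambda/N$ in $L^1$.

The operator $\Pi$ is a product of $n$ such averages, and each is an $L^1$ contraction. Hence $\|p-\Pi p\|_{L^1}\le3nZ_0\Lambda/N$. Since $\Pi$ is self-adjoint, $(R_tv)(s)=\int(p-\Pi p)v$. The claim follows with $Z=3nZ_0$.
\end{proof}

Write $R_{t,j}=R_{t+1}\cdots R_{t+j}$ and $R_{t,0}=I$. For a \emph{memory length} $k\ge1$, define piecewise constant functions by $W_t=0$ for $t>T$ and
\begin{equation}\label{eq:W}
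W_t=\sum_{j=0}^{k-1}\Pi R_{t,j}\big(c_{t+j}+P_{t+j+1}W_{t+j+1}\big),\qquad t=T,\dots,0 .
\end{equation}
The case $k=1$ is the usual discretization of the state space. The next lemma shows that \eqref{eq:W} has order $k$ in the mesh width.

\begin{lemma}\label{lem:memory}
If $\|R_t\|\le h\le1/(T+1)$ for all $t$, then $\|W_0-F(x)\|\le3T(T+1)h^k$.
\end{lemma}

\begin{proof}
Repeated substitution in $V_t=c_t+P_{t+1}\Pi V_{t+1}+R_{t+1}V_{t+1}$ gives
\[
V_t=\sum_{j=0}^{k-1}R_{t,j}\big(c_{t+j}+P_{t+j+1}\Pi V_{t+j+1}\big)+R_{t,k}V_{t+k}.
\]
Apply $\Pi$ and subtract \eqref{eq:W}. With $e_t=\max_{u\ge t}\|\Pi V_u-W_u\|$, we obtain
\[
e_t\le(1-h)^{-1}e_{t+1}+Th^k\le(1+1/T)e_{t+1}+Th^k .
\]
Since $e_{T+1}=0$ and $(1+1/T)^T<3$, it follows that $e_0\le3T(T+1)h^k$.
\end{proof}

Identify piecewise constant functions with vectors. For $t\ge0$ and $t+j\le T$, define the matrices and vectors
\begin{equation}\label{eq:A}
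A_{t,j}=\Pi P_{t+1}\cdots P_{t+j}\Pi\quad(1\le j\le k),\qquad
a_{t,j}=\Pi P_{t+1}\cdots P_{t+j}c_{t+j}\quad(0\le j<k).
\end{equation}
All have norm at most $1$. The entries of $A_{t,j}$ are the $j$-step transition probabilities between partition elements.

\begin{lemma}\label{lem:assemble}
The vector $W_0$ is obtained from the entries of \eqref{eq:A} by a fixed sequence of $2^k(kTN+1)^{O(1)}$ additions, subtractions and multiplications. Each $W_t$ is a signed sum of at most $2^{k(T+1)}$ products of at most $T+1$ factors from \eqref{eq:A}. In particular, errors of norm at most $\eta$ in these factors change $W_0$ by at most $2^{k(T+1)}\big((1+\eta)^{T+1}-1\big)$.
\end{lemma}

\begin{proof}
Expand $R_{t,j}$ into $2^j$ signed words using $R_u=P_u-P_u\Pi$. Cut each word at every occurrence of $\Pi$, using $\Pi^2=\Pi$. Then $\Pi R_{t,j}P_{t+j+1}\Pi$ becomes a signed sum of $2^j$ products of matrices from \eqref{eq:A}. The same holds for $\Pi R_{t,j}c_{t+j}$, with a vector from \eqref{eq:A} as the last factor. Words that extend beyond time $T$ vanish and are omitted. This gives the operation count.

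If $m_t$ is the number of products in the full expansion of $W_t$, then $1+m_t\le2^k(1+\max_{u>t}m_u)$. Each matrix advances time by at least one step, so a product contains at most $T$ matrices and one vector. The remaining claims follow.
\end{proof}

\subsection{Polynomial Patches}
Approximating an integral of a semialgebraic function can increase its size polynomially. Doing this $k$ times in succession gives a bound that is doubly exponential in $k$. We avoid this by cutting each result into pieces whose individual size depends only on the working precision. By linearity, the pieces can then be propagated separately.

\begin{definition}
A \emph{chart} is a map $\phi:(0,1)^d\to(0,1)^d$ of the form
\[
\phi_i(\theta)=\alpha_i(\theta_1,\dots,\theta_{i-1})+\theta_i\,\beta_i(\theta_1,\dots,\theta_{i-1}),
\]
where $\alpha_i$ and $\beta_i$ are rational polynomials and $\beta_i>0$ on the open cube. For a rational polynomial $q$, the \emph{patch} $[\phi,q]$ is the function equal to $q\circ\phi^{-1}$ on the image of $\phi$ and to zero elsewhere.
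\end{definition}

Charts are injective, and Lemma~\ref{lem:qe} converts a patch to a semialgebraic function in polynomial time. Integrating a patch over its last variable gives exactly the patch
\begin{equation}\label{eq:patchint}
\Big[(\phi_1,\dots,\phi_{d-1}),\ \beta_d\int_0^1q\,d\theta_d\Big].
\end{equation}
The proof of the next lemma uses derivatives of constant sign and a geometric subdivision, as in \S5.1 of \cite{BNZ}.

\begin{lemma}\label{lem:patch}
Fix $d\ge0$. Let $f_1,\dots,f_m:[0,1]^d\to[-1,1]$ be semialgebraic with total size $\Sigma$, and let $B\ge\max(2,\log\Sigma)$ be an integer. In time $(\Sigma+B)^{O(1)}$ one can compute charts $\phi^l$ with disjoint images, and polynomials $q_{lj}$, such that:
\begin{enumerate}
\item[(a)] $|f_j\circ\phi^l-q_{lj}|\le2^{-B}$ on $(0,1)^d$.
\item[(b)] The union $U$ of the images is nonempty. For $0\le i<d$ and $y\in\R^i$, the section $\{z:(y,z)\in U\}$ is either empty or has measure at least $1-2^{-B}$.
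\item[(c)] All polynomials in the output have degree $O(B)$ and dyadic coefficients with $O(B)$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, round the algebraic numbers $f_j$. For $d\ge1$, put $r=B+3$ and $\eta=2^{-r}$, and apply Lemma~\ref{lem:strips}.

\emph{Taylor expansion.} Let $f=f_j(y,\cdot)$ on a segment $(a,a')$ of a strip, and let $t$ have distance $\Delta$ from $\{a,a'\}$. For $1\le i\le r$ the function $|f^{(i)}|$ is monotone. It is therefore at least $|f^{(i)}(t)|$ on an open interval of length $\Delta$ adjacent to $t$. An $i$th finite difference of $f$ with step $\tau<\Delta/i$ in this interval has modulus at most $2^i$, and equals $\tau^if^{(i)}(\xi)$ at some point $\xi$ of the interval. Thus
\begin{equation}\label{eq:deriv}
|f^{(i)}(t)|\le(2i/\Delta)^i\le i!\,(6/\Delta)^i .
\end{equation}

For $1\le i<r$, divide $[2^{-i-1},2^{-i}]$ and its reflection about $1/2$ into twelve equal parts each. For every resulting part $[\lambda,\lambda']$ and every strip, call the region between
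\[
u=a+\lambda(a'-a)\quad\text{and}\quad v=a+\lambda'(a'-a)
\]
a \emph{slab}. Its thickness is at most one twelfth of its distance from the ends of the strip. Define $\gamma_{ji}(y)=(v-u)^i\,\partial_t^if_j(y,u)/i!$ for $0\le i<r$. By \eqref{eq:deriv} and Taylor's theorem,
\begin{equation}\label{eq:taylor}
|\gamma_{ji}|\le2^{-i},\qquad\Big|f_j\big(y,u+\tau(v-u)\big)-\sum_{i<r}\gamma_{ji}(y)\tau^i\Big|\le\eta\quad(0\le\tau\le1).
\end{equation}
In particular, the polynomial in \eqref{eq:taylor} is $2$-Lipschitz in $\tau\in[0,1]$.

\emph{Induction.} Let $K\le(\Sigma+B)^{O(1)}$ be the number of slabs, and put $\delta=\eta/K$. For each slab, let $\chi$ be the indicator of the set of base points where $v-u\ge\delta$. Extend all the functions $u,v,\gamma_{ji},\chi$ by zero to $[0,1]^{d-1}$. Their total size is $(\Sigma+B)^{O(1)}$. Apply the induction hypothesis to all of them at once, with a precision $B'=O(B)$ large enough that the hypothesis applies and $\eta'\equiv2^{-B'}\le\delta\eta/r$.

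Consider one resulting chart $\phi'$, and denote the approximating polynomials on it by tildes. Each $\chi\circ\phi'$ takes values in $\{0,1\}$ and is within $\eta'<1/2$ of a continuous function on a connected set. It is therefore constant, and its value can be read from $\tilde\chi$. For every slab with value $1$, output
\[
\phi=(\phi',\ \alpha+\theta_d\beta),\qquad\alpha=\tilde u+\eta',\qquad\beta=\tilde v-\tilde u-2\eta',\qquad q_j=\sum_{i<r}\tilde\gamma_{ji}\,\theta_d^{\,i}.
\]

\emph{Verification.} Evaluate $u$ and $v$ at $\phi'$. Then $\alpha-u$ and $v-(\alpha+\beta)$ lie in $[0,2\eta']$, and $\beta\ge\delta-4\eta'>0$. Hence the maps $\phi$ are charts with disjoint images. Writing $\alpha+\theta_d\beta=u+\tau(v-u)$, we have $|\tau-\theta_d|\le2\eta'/\delta$. By \eqref{eq:taylor}, the error in (a) is at most $\eta+4\eta'/\delta+r\eta'\le3\eta$.

Over any point in the image of $\phi'$, the uncovered length is at most $2\eta+K\delta+4K\eta'\le2^{-B-1}$. The three terms account for the ends of the strips, the thin slabs, and the rounding of the walls. Fubini's theorem and the induction hypothesis give (b). Property (c) and the time bound follow from $r=O(B)$ and $B'=O(B)$.
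\end{proof}

\begin{remark}\label{rem:integral}
Summing the patches and using \eqref{eq:patchint} gives $\int f_j$ with error at most $2^{1-B}$. After rescaling, a semialgebraic function with a given bound can thus be integrated over a rational box of fixed dimension in time polynomial in the input length and the number of digits.
\end{remark}

\subsection{Short Horizons}
\begin{lemma}\label{lem:chain}
Let $\pi_0(x,s')$, $\pi_1(x,s,s'),\dots,\pi_j(x,s,s')$ and $f(x,s)$ be semialgebraic functions of $x\in\ovX$ and $s,s'\in\ovO$, each of size at most $M$, where $M\ge j+2$ is an integer. Suppose that $0\le\pi_i\le2^M$, $\int\pi_i\,ds'\le1$ and $|f|\le1$. Define
\[
I(x)=\int\pi_0(x,s_0)\,\pi_1(x,s_0,s_1)\cdots\pi_j(x,s_{j-1},s_j)\,f(x,s_j)\,ds_0\cdots ds_j .
\]
In time $M^{O(j+1)}$ one can compute a semialgebraic set $G\subset\ovX$ of measure at least $1-2^{-M}$, and a list of semialgebraic functions $\ovX\to[-2,2]$ whose sum is within $2^{-M}$ of $I$ on $G$.
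\end{lemma}

\begin{proof}
Let $B=C_0M^2$ for a sufficiently large constant $C_0$. Start with the list $(f)$ and perform rounds $i=j,\dots,0$. In round $i$, treat each member $\psi$ of the list as follows. Apply Lemma~\ref{lem:patch}, with precision $B$ and variable order $(x,s,s')$, to
\begin{equation}\label{eq:round}
2^{-M-1}\pi_i(x,s,s')\,\psi(x,s').
\end{equation}
Multiply the resulting patches by $2^{M+1}$ and integrate each over $s'$ by \eqref{eq:patchint}. These patches in $(x,s)$ replace $\psi$ in the list. In round $0$ the variable $s$ is absent. Let $G$ be the intersection of the projections onto $\ovX$ of all sets $U$ produced by these calls.

We first check that the calls are legitimate. By (a) and $\int\pi_i\,ds'\le1$, each new patch is bounded by $\|\psi\|+2^{M+1-B}$. Hence all members of all lists are bounded by $2$, and \eqref{eq:round} is bounded by $1$. By (c), each new patch has semialgebraic size at most $B^{c}$. Here $c$ depends only on the dimensions, and not on $\psi$ or the round. Thus \eqref{eq:round} always has size $(M+B^c)^{O(1)}$, which is at most $2^B$ when $C_0$ is large.

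It follows that the time for each call, and the number of patches it produces, are bounded by a single number $Y=B^{O(1)}$. There are at most $(j+1)Y^{j}$ calls, which gives the time bound.

Now let $x\in G$. By (a) and (b), one call approximates $\int\pi_i\psi\,ds'$ with error at most $2^{M+2-B}$ in $L^1(ds)$, or in absolute value when $i=0$. For $i\ge1$, this error is then integrated against the density of $s_{i-1}$, which is at most $2^M$. The total error is therefore at most $(j+1)Y^j2^{2M+2-B}$. The complement of $G$ has measure at most $(j+1)Y^j2^{-B}$. Since $j\log Y=O(M\log(C_0M))$, both quantities are at most $2^{-M}$ when $C_0$ is large.
\end{proof}

Each entry of \eqref{eq:A} is an integral of this kind, with $\pi_0=N^n\mathbf 1_{\Omega_\alpha}$ and with $f$ equal to a cost or to the indicator of a partition element. These two functions involve only $O(\log N)$ bits of information about the partition. Thus the mesh governs the number of entries, while the memory length governs the cost of each.

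\subsection{The Relaxations}
\begin{theorem}\label{thm:main}
Fix $n_x$ and $n$. Under Assumptions \ref{as:data} and \ref{as:cont}, a deterministic algorithm computes a semialgebraic function $\widehat F:\ovX\to\R$ with $\|\widehat F-F\|\le\eps$ in time
\[
(\Lambda S)^{O(1)}\,2^{O(\sqrt{b\log S})}.
\]
\end{theorem}

\begin{proof}
With $Z$ from Lemma~\ref{lem:R}, choose
\[
k=\big\lceil\sqrt{b/\log S}\,\big\rceil,\qquad h=\frac{2^{-\lceil b/k\rceil}}{12T(T+1)},\qquad N=\frac{Z\Lambda}{h}.
\]
By Lemmas \ref{lem:R} and \ref{lem:memory}, every component of $W_0(x)$ is within $\eps/4$ of $F(x)$. We have $k\le S$ and $\log N=O(S)$, and \eqref{eq:A} has at most $J=2k(T+1)N^{2n}$ entries.

Choose $M=O(S^2)$ large enough that Lemma~\ref{lem:chain} applies to every entry and
\begin{equation}\label{eq:M}
2^{k(T+1)}\big((1+N^n2^{1-M})^{T+1}-1\big)\le\eps/4,\qquad(J+1)2^{-M}<\rho^{n_x}.
\end{equation}
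Applying that lemma to all entries takes time $JS^{O(k)}$. Next apply Lemma~\ref{lem:patch} in the variables $x$ to all functions in all the resulting lists, scaled by $1/2$. Use a precision $B=S^{O(1)}$ with $B\ge M$, large enough that the errors over any one list sum to at most $2^{-M}$.

Let $G^*$ be the intersection of the resulting set $U$ with all sets $G$ from Lemma~\ref{lem:chain}. By \eqref{eq:M}, its complement has measure less than $\rho^{n_x}$. For each chart $\phi$, every entry of \eqref{eq:A} now has a polynomial approximation in $\theta$. Its error is at most $2^{1-M}$ whenever $x=\phi(\theta)\in G^*$.

On each chart, carry out the operations of Lemma~\ref{lem:assemble} exactly on these polynomials. They have $n_x$ variables, degree $S^{O(1)}$, and dyadic coefficients with $S^{O(1)}$ bits. The expansion in that lemma shows that all intermediate polynomials also have size $S^{O(1)}$. Let $q_\phi$ be the first component of the result, and set $\widetilde F=q_\phi\circ\phi^{-1}$ on the image of $\phi$. Lemma~\ref{lem:assemble} and \eqref{eq:M} give $|\widetilde F-F|\le\eps/2$ on $G^*$.

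Finally, use Lemma~\ref{lem:qe} to compute
\[
\widehat F(x)=\inf\{\widetilde F(y):y\in G^*,\ \|y-x\|\le\rho\}.
\]
The $\rho$-neighborhood of $x$ in $\ovX$ has measure at least $\rho^{n_x}$, so it meets $G^*$. By Assumption~\ref{as:cont}, every value in the infimum is within $\eps$ of $F(x)$.

The total time is polynomial in $JS^{O(k)}$, and hence is $(\Lambda S)^{O(1)}2^{O(b/k+k\log S)}$. The choice of $k$ gives the stated bound.
\end{proof}

\begin{corollary}\label{cor:relax}
Under the hypotheses of Theorem~\ref{thm:main}, define for each compact interval $X\subset\ovX$
\[
F^{cv}_X=\vex_X\widehat F-\eps,\qquad F^{cc}_X=\cav_X\widehat F+\eps .
\]
These are convex and concave relaxations of $F$ on $X$, and
\[
\vex_XF-2\eps\le F^{cv}_X\le\vex_XF,\qquad\cav_XF\le F^{cc}_X\le\cav_XF+2\eps .
\]
In time \eqref{eq:time} one can compute both, as semialgebraic functions of $x$ and the endpoints of $X$. In the same time one can compute an algebraic point $x^*\in C$ with $F(x^*)\le\inf_CF+3\eps$.
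\end{corollary}

\begin{proof}
Envelopes are monotone and commute with the addition of constants, which gives the inequalities. Formula \eqref{eq:vex} has a bounded number of variables, so Lemma~\ref{lem:qe} applies. The same lemma finds $x^*\in C$ with $\widehat F(x^*)<\inf_C\widehat F+\eps$.
\end{proof}

If $F$ has a Lipschitz gradient, its envelopes on $X$ differ by $O(w(X)^2)$. Choosing $\eps$ proportional to $w(X)^2$ then gives second-order pointwise convergence, as in \cite{SS}. For a given problem with a known Lipschitz constant, the cost is $w(X)^{-o(1)}$ as $w(X)\to0$. The uniform partitioning rule of \cite{SS} uses on the order of $w(X)^{-nT}$ elements.

\section{Optimality}\label{sec:lower}
The exponent in Theorem~\ref{thm:main} is needed even to evaluate $F$ at one point. The proof recovers subset sums from high-order differences of a convolution of uniform distributions. This idea goes back to Dyer and Frieze \cite{DF}; see \cite{HKW} for related hardness results in stochastic programming. Here we wrap the sum around a circle to keep the densities bounded, and process items in groups to reach the exponent $\sqrt{b\log S}$.

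\begin{theorem}\label{thm:lower}
Under ETH, there is a $c>0$ such that no deterministic algorithm computes $F$ to within $2^{-b}$ in time $S^{O(1)}2^{c\sqrt{b\log S}}$. This holds with $n_x=0$, $n=2$ and $\Lambda=9$, for piecewise affine dynamics with additive uniform noise and a piecewise polynomial terminal cost.
\end{theorem}

\begin{proof}
By the sparsification lemma \cite{IPZ} and the standard reduction from 3-SAT \cite[\S34.5.5]{CLRS}, ETH implies that Subset Sum with $m$ positive integers of $O(m)$ bits cannot be solved in time $O(2^{c_1m})$, for some $c_1>0$. Take such an instance, with target $\tau\ge1$. Let $M=2^{O(m)}$ be an integer exceeding both $\tau$ and the sum of all items.

Split the items into $T-1=O(m/\log m)$ groups of at most $\lceil\log m\rceil$ items. Let $a_t$ be a step function such that, for $z$ uniform on $[0,1]$, $a_t(z)$ is the sum of a uniformly random subset of group $t$. It has $O(m)$ steps. With $\omega_t$ independent and uniform on $[0,1]^2$, define $s_t=(y_t,z_t)$ by
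\[
s_1=\omega_1,\qquad s_{t+1}=\big((y_t+a_t(z_t)/M)\bmod2,\ 0\big)+\omega_{t+1}.
\]
The states lie in $[0,3]^2$. Rescaling to the unit square gives $\Lambda=9$. Modulo $2$, the variable $y_T$ equals $\Sigma/M$ plus $T$ independent uniform variables on $[0,1]$. Here $\Sigma$ is the sum of a uniformly random subset of all items, and is independent of those variables.

Let $\beta$ be the $2$-periodic function that equals $\max\{0,1-(My-\tau)^2\}^{T+1}$ on $[0,2]$. It is $T$ times continuously differentiable and vanishes on $[1,2]$. Expanding the power gives
\[
\|\beta^{(T)}\|\le H\equiv2^{T+1}(2T+2)^TM^T .
\]
Set $c_T(y,z)=\beta^{(T)}(y)/H$, and let all other costs be zero.

Put $Df(y)=f(y+1)-f(y)$. For $\omega$ uniform on $[0,1]$ we have $\E f'(y+\omega)=Df(y)$. On $2$-periodic functions, $D^2=-2D$. Consequently,
\[
HF=\E\,(D^T\beta)(\Sigma/M)=(-2)^{T-1}\,\E\big[\beta(\Sigma/M+1)-\beta(\Sigma/M)\big]=-(-2)^{T-1}\,\mathbb P(\Sigma=\tau).
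\]
Thus $F=0$ if the instance has no solution, and $|F|\ge2^{-m}/H$ otherwise. A precision of $b=O(Tm)=O(m^2/\log m)$ distinguishes these cases. Since $S=m^{O(1)}$, we have $\sqrt{b\log S}=O(m)$. An algorithm with a sufficiently small $c$ would contradict the bound for Subset Sum.
\end{proof}

\section{Recourse Decisions}\label{sec:recourse}
We now replace $x$ by controls $u_t\in[0,1]^{n_u}$ that are chosen after observing the state. Let
\[
s_t=g_t(s_{t-1},u_t)+\sigma\omega_t,
\]
where $\sigma\in(0,1]$ is rational and the $\omega_t$ are independent and identically distributed. The dynamics $g_t:\R^n\times[0,1]^{n_u}\to[0,1]^n$ and costs $c_t:\R^n\times[0,1]^{n_u}\to[-1,1]$ are semialgebraic. In this section, $V_t$ and $W_t$ denote the functions in Bellman's recursion,
\begin{equation}\label{eq:bellman}
V_T=0,\qquad W_t(y)=\E\,V_t(y+\sigma\omega_t),\qquad V_{t-1}(s)=\inf_u\big[c_t(s,u)+W_t(g_t(s,u))\big].
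\end{equation}
For the distributions below, $W_t$ is continuous. Hence $V_{t-1}$ is a uniform limit of semialgebraic functions and is measurable. As before, $S$ is the length of the data with $b$ in unary.

\subsection{Upper Bounds}
\begin{theorem}\label{thm:gauss}
Fix $n$ and $n_u$. A semialgebraic function within $2^{-b}$ of $V_0$ on $\R^n$ can be computed deterministically
\begin{enumerate}
\item[(a)] in time $(S/\sigma)^{O(1)}$ if $\omega_t$ is standard Gaussian;
\item[(b)] in time $(2^bS/\sigma)^{O(1)}$ if $\omega_t$ is uniform on $[0,1]^n$.
\end{enumerate}
\end{theorem}

Part (a) uses the smoothing principle of \cite{BGR}, now with minimization and discontinuous data. Part (b) is ordinary discretization \cite{CT91} and is included for comparison.

\begin{proof}
Put $\eta=2^{-b}/(3T)$ and $\widetilde W_T=0$. Given a semialgebraic $\widetilde W_t$ on $[0,1]^n$, compute the infimum in \eqref{eq:bellman} by Lemma~\ref{lem:qe} and clip it to $[-T,T]$. Call the result $\widetilde V$. We construct $\widetilde W_{t-1}$ within $3\eta$ of $y\mapsto\E\widetilde V(y+\sigma\omega)$, with a size bound that does not depend on $\widetilde V$. Sizes then do not accumulate from stage to stage. Infima, clipping and expectation are nonexpansive, so the final error is at most $3T\eta$.

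(a) Choose an integer $L=O(b+\log T)$ such that $y+\sigma\omega$ lies outside $[-L,L]^n$ with probability at most $\eta/T$, for every $y\in[0,1]^n$. Let $\Gamma(s,y)$ be a rational polynomial within $\eta/(T(2L)^n)$ of the density of $y+\sigma\omega$ on $[-L,L]^n\times[0,1]^n$. The Taylor series of the exponential provides one of size $(S/\sigma)^{O(1)}$. Then
\[
\int_{[-L,L]^n}\Gamma(s,y)\widetilde V(s)\,ds
\]
is a polynomial in $y$ within $2\eta$ of the required expectation. Its degree and the magnitudes of its coefficients are bounded in terms of $\Gamma$, $L$ and $T$ alone. By Remark~\ref{rem:integral}, the coefficients can be computed to $(S/\sigma)^{O(1)}$ bits, at a further error of at most $\eta$.

(b) The expectation is Lipschitz in $y$ with constant $2nT/\sigma$. Use a piecewise constant function on a grid of mesh at most $\sigma\eta/(2nT)$, and compute its values to accuracy $\eta$ by Remark~\ref{rem:integral}.
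\end{proof}

\subsection{A Lower Bound for Uniform Noise}
With recourse, a bounded number of stages can square the number of local minima of the value function. Uniform noise damps these minima by only a polynomial factor. The next theorem exploits this.

\begin{theorem}\label{thm:reclower}
Under ETH, there is a $c>0$ such that, for $\omega_t$ uniform on $[0,1]^n$, no deterministic algorithm computes $V_0$ at a given rational point to within $2^{-b}$ in time $S^{O(1)}2^{cb}$. This holds with $n=n_u=3$, $\sigma=1/2$ and $T=O(\log b)$, for piecewise affine dynamics and piecewise quadratic costs.
\end{theorem}

Scale the state by $6$, so that the dynamics take values in $[0,6]^3$ and the noise is uniform on $[0,3]^3$. Only states in $[0,9]^3$ matter, and we set all data to zero elsewhere. Write the state as $(y,z)$, where $y\in\R^2$ is read modulo $6$. The third component of every $g_t$ will be zero, so that $z$ is a fresh uniform random number after each step.

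Let $D=[-1,2)^2$. We say that a value function $V$ \emph{carries} $v:D\to\R$ if $\overline V(y)\equiv\E_zV(y,z)$ depends only on $y$ modulo $6$, differs from $v$ by a constant on $D$, and is constant off $D$. Let $\kappa$ be the triangular probability density on $[-\delta,\delta]$, which has variance $\delta^2/6$. We write $v*\kappa$ for convolution in each coordinate. The next lemma shows that two steps of wide noise can imitate one step of narrow noise.

\begin{lemma}\label{lem:sim}
Let $\delta\in(0,1/4]$ be rational and put $\gamma=(\delta^2/18)^2$. Let $c(y,z,u)\in[-1,1]$ and $g(y,z,u)\in[-\frac12,\frac32]^2$ be given for $y\in D$. If $V$ carries $v$, then two stages can be prepended so that the new value function is constant off $D$ and, for $y\in D$, equals a constant plus
\begin{equation}\label{eq:sim}
\inf_u\big[c(y,z,u)+\gamma\,(v*\kappa)(g(y,z,u))\big].
\end{equation}
In particular, it carries the average of \eqref{eq:sim} over $z$. If $g$ is piecewise affine and $c$ is piecewise quadratic, then so are the new dynamics and costs.
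\end{lemma}

\begin{proof}
Let $\nu$ be the signed measure with masses $\frac14,-\frac12,\frac14$ at $-\delta,0,\delta$. Draw $\zeta_1,\zeta_2$ independently from $|\nu|$, and let $\varsigma$ be the product of the signs of their masses. Draw $e\in\{0,1\}^2$ uniformly subject to $(-1)^{e_1+e_2}=\varsigma$. The vector $\xi=\zeta+3e$ can be generated as a step function of $z$.

In the first new stage, if $y\in D$, pay $c$ and move to $(g\bmod6,0)$ before the noise is added. If $y\notin D$, pay nothing and move to $0$. In the second stage, pay nothing and move to $((y+\xi(z))\bmod6,0)$, whatever the control. The displacement between the decision and the evaluation of $V$ is thus $\omega+\xi+\omega'$. Its three terms are independent, and $\omega,\omega'$ are uniform on $[0,3]^2$.

Modulo $6$, each coordinate of $\omega+\omega'$ has density $\frac16+\varphi$, where $\varphi(t)=|t|/9-\frac16$ on $[-3,3]$. We have $\varphi(t+3)=-\varphi(t)$ and, modulo $6$,
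\[
(\varphi*\nu)(t)=\frac{\delta^2}{18}\big(\kappa(t)-\kappa(t-3)\big).
\]
Each $e_i$ is uniform given $\zeta$. The displacement therefore has density
\[
\E\prod_{i=1}^2\Big(\frac16+(-1)^{e_i}\varphi(t_i-\zeta_i)\Big)=\frac1{36}+\gamma\prod_{i=1}^2\big(\kappa(t_i)-\kappa(t_i-3)\big).
\]
Integrate $\overline V(g+t)$ against this density. The term $\frac1{36}$ contributes a constant. Three of the four terms in the product sample $\overline V$ only off $D$, so they also contribute constants. The remaining term contributes $\gamma(v*\kappa)(g)$ plus a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reclower}]
Take a 3-CNF formula with $m$ variables and $K\le8m^3$ clauses. By padding, assume that $m$ is a power of two. Let $Z_j=\{i2^{-j}:0\le i<2^j\}$ and $d_j(t)=\dist(t,Z_j)$. We build the problem backward in time, and call each use of Lemma~\ref{lem:sim} a \emph{round}. The last stage has cost $A_1d_1(y_1)^2$ on $D$ and zero elsewhere, with $A_1=1/4$.

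\emph{Doubling the number of digits.} Suppose that the current value function carries $A_jd_j(y_1)^2$. Prepend two rounds with $\delta=2^{-j-3}$, and put $a=\gamma^2A_j/2$ and $\lambda=a\delta^2/8$. In the round prepended first, the cost is zero and $z$ selects $i\in\{1,2\}$ uniformly. The move is to $(y_i,0)$, with $y_i$ clipped to $[-\frac12,\frac32]$. In the round prepended second, the controller chooses $u\in[-\frac14,\frac54]^2$, pays $\lambda(y_1-u_1-2^{-j}u_2)^2$, and moves to $u$. Clipping is inactive within distance $\delta$ of $u$. By \eqref{eq:sim}, the resulting value function carries
\begin{equation}\label{eq:double}
\inf_u\big[\lambda(y_1-u_1-2^{-j}u_2)^2+a\,\psi(u_1)+a\,\psi(u_2)\big],\qquad\psi=d_j^2*\kappa*\kappa-\delta^2/3 .
\end{equation}

The spacing of $Z_j$ is $8\delta$. The density $\kappa*\kappa$ is symmetric, is supported on $[-2\delta,2\delta]$, and has variance $\delta^2/3$. Hence $\psi(t)=d_j(t)^2$ if $d_j(t)\le2\delta$. Otherwise the triangle inequality in $L^2$ gives
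\[
\psi(t)\ge(2\delta-\delta/\sqrt3)^2-\delta^2/3>\delta^2 .
\]
Any $u\in Z_j\times Z_j$ gives a value of at most $4\lambda<a\delta^2$ in \eqref{eq:double}. The infimum is therefore unchanged if $\psi$ is replaced by $d_j^2$ and $u$ ranges over $\R^2$. Now minimize the quadratic associated with each pair of points of $Z_j$. Since $Z_j+2^{-j}Z_j=Z_{2j}$, \eqref{eq:double} equals exactly
\[
A_{2j}\,d_{2j}(y_1)^2,\qquad A_{2j}^{-1}=\lambda^{-1}+(1+4^{-j})a^{-1}.
\]

The ratio $A_{2j}/A_j$ is a rational number in $(0,1)$ with $O(j)$ bits. Apply this step for $j=1,2,4,\dots,m/2$. After $O(\log m)$ stages, the value function carries $A\,d_m(y_1)^2$, where $A$ has $O(m)$ bits and $2^{-O(m)}\le A\le1/4$.

\emph{Testing a clause.} The remaining two rounds use $\delta=2^{-C_1m}$ for a large constant $C_1$. Write $(i,\beta)$ for the literal stating that variable $i$ has value $\beta\in\{0,1\}$. Prepend the following round. If $y_2<\frac12$, pay nothing and move to $(0,0)$. Otherwise $z$ selects a clause uniformly. The controller chooses a literal $(i,\beta)$ of that clause and numbers $q\in[0,1]$ and $r\in[0,2^{-i}-2^{-m}]$. It pays $\gamma A(y_1-q-\beta2^{-i}-r)^2$ and moves to $(2^{i-1-m}q,0)$. Three controls suffice to encode these choices. Define
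\[
J_{i,\beta}(t)=\min_{q,r}\big[(t-q-\beta2^{-i}-r)^2+d_m(2^{i-1-m}q)^2\big],\qquad
J(t)=\frac1K\sum_{\text{clauses}}\ \min_{(i,\beta)\in\text{clause}}J_{i,\beta}(t).
\]
Both $d_m^2$ and $J$ are $O(1)$-Lipschitz on $[-1,2]$. The new value function thus carries a function equal to $\gamma A(J(y_1)+O(\delta))$ for $y_2\ge\frac12$, and to $\gamma A\,O(\delta)$ for $y_2<\frac12$.

Prepend one more round with zero cost. If $y_2\ge\frac12$, the controller chooses $u\in[0,1]$ and moves to $(u,1)$. Otherwise it moves to $(0,0)$. The unknown constants cancel in the difference
\begin{equation}\label{eq:gap}
V_0(0,1,0)-V_0(0,0,0)=\gamma^2A\Big(\min_{t\in[0,1]}J(t)+O(\delta)\Big).
\end{equation}

\emph{The gap.} If $(\beta_1,\dots,\beta_m)$ satisfies the formula, then $J(t)=0$ at $t=\sum_i\beta_i2^{-i}$. Indeed, $J_{i,\beta_i}(t)=0$, as one sees by letting $q$ collect the digits before the $i$th and $r$ those after it.

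Suppose instead that the formula is unsatisfiable. Put
\[
E_{i,\beta}=2^{1-i}\Z+\beta2^{-i}+[0,2^{-i}-2^{-m}].
\]
Since $d_m(2^{i-1-m}q)\ge2^{-m}\dist(q,2^{1-i}\Z)$, we have $J_{i,\beta}(t)\ge\frac124^{-m}\dist(t,E_{i,\beta})^2$. The sets $E_{i,0}$ and $E_{i,1}$ are at distance $2^{-m}$. Given $t$, assign to each variable $i$ a value $\beta$ for which $E_{i,\beta}$ is nearest to $t$. Some clause is false under this assignment, and each of its literals has $\dist(t,E_{i,\beta})\ge2^{-m-1}$. Hence $J(t)\ge2^{-4m-3}/K$ for all $t$.

For large $C_1$, \eqref{eq:gap} separates the two cases by at least $2^{-O(m)}$. Two evaluations of $V_0$ with $b=\Theta(m)$ therefore decide satisfiability. All costs lie in $[-1,1]$, the horizon is $O(\log m)$, and $S=m^{O(1)}$. An algorithm with a sufficiently small $c$ would contradict ETH.
\end{proof}

\section{Conclusions}\label{sec:concl}
For Markov models of fixed dimension with bounded semialgebraic costs and densities, and an objective with a known modulus of continuity, we constructed deterministic relaxations within $2^{1-b}$ of the envelopes in time $(\Lambda S)^{O(1)}2^{O(\sqrt{b\log S})}$. The exponent comes from balancing the mesh of an interval partition against the length of its memory, and it is optimal up to a constant factor under ETH.

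The restriction to decisions made in advance is essential to this bound. With recourse and additive noise of fixed scale, uniform noise forces a positive power of $1/\eps$ under ETH, whereas Gaussian noise allows time polynomial in the horizon and $\log(1/\eps)$.

These are complexity results, and we make no claim about practical performance. The exponents inherited from cylindrical decomposition grow rapidly with the fixed dimensions, and the noise must act on every state coordinate. Lemma~\ref{lem:memory} does not depend on how the short-horizon integrals are computed. Combining it with less expensive validated quadrature is a natural next step toward an implementation.

\end{document}
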